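# Blind Deconvolution with Random Masks and Unknown Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We recover a periodic band-limited scene and an unknown translational camera path from exposures that share the motion and are coded in time by known random masks. The path has bounded speed and spends at most $\rho r$ time slots within $r$ pixels of any point. The noise is a small constant fraction of the signal spectrum. Order $\rho$ masks are then necessary and sufficient for a fixed small error, whatever the blur length and image size. For a fixed path, one more logarithmic factor makes the error proportional to the noise. Both algorithms run in polynomial time.

OCIS codes: 100.1455, 100.3190.

## 1. Introduction

Removing motion blur without knowing the motion is a basic instance of blind deconvolution. Tang and Recht [1] proposed to replace prior knowledge by random masks. They showed that $x,z\in\mathbb R^n$ can be recovered from $O(\mu\log^3n)$ convolutions $x\circledast(b^i\odot z)$, where $\mu$ is the peak-to-average ratio of the power spectrum of $x$. Their imaging example is an array of cameras with fluttered shutters [2], with $x$ the scene and $z$ the blur kernel. In their model the mask multiplies the pixels of the kernel. A shutter, however, acts in time. To know which pixel a mask entry multiplies, one must know where the camera was at that instant, and this is the information that blind deblurring lacks.

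Later theory keeps this assumption. Bahmani and Romberg [3] add subsampling, Ling and Strohmer [4] solve the problem by least squares with about $\log^2n$ masks when the filter is invertible, and Li and Xia [5] study noise amplification in the lifted program. One can instead ignore the masks and use multichannel cross-relations [6]. This identifies short coprime kernels from exact data but is very sensitive to noise, and the stability guarantees in [7] require known random subspaces. Practical coded exposure methods [8–10] come, to our knowledge, with no recovery guarantee for a general unknown path.

In this work we let the masks act in time and recover the path together with the scene. The path need not belong to a parametric family. It may curve, change speed, cross itself, take subpixel positions, and wrap around the image. Among paths of bounded speed, the number of masks is governed by a dwell parameter $\rho$, which is bounded for a path that keeps moving and makes a bounded number of turns. We prove that one draw of $O(\rho)$ masks gives any fixed accuracy for all such paths and all scenes, under adversarial noise at a small constant relative level. There is no logarithmic factor and no dependence on $\mu$. No mask design can lower this order. For a fixed path, $O(\rho\log(nT))$ masks give an error linear in the noise, where $T$ is the number of time slots. A logarithm is necessary for exact recovery with random masks.

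We assume throughout that the motion is a translation common to all exposures and that the scene is periodic and band-limited. The unknown gains $z$ must be positive and bounded above and below, so the signed signals of [1] are not covered. Our first algorithm uses the coarse-to-fine strategy familiar from deblurring [11] and inverse scattering [12], and we prove that here it converges globally. The second builds on the projected gradient method of [13].

## 2. Problem Setup

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $|p|$ be the $\ell_\infty$ distance from $p\in\mathbb T$ to $0$, and put $e(s)=e^{2\pi\mathrm is}$. Let $\Omega_K=\{\xi\in\mathbb Z^d:\|\xi\|_\infty<K\}$, and write $\operatorname{avg}_K$ for the average over $\Omega_K$. The scene $x$ is a trigonometric polynomial with frequencies in $\Omega_N$, where $N\ge2$. It has $n=(2N-1)^d$ coefficients. A *pixel* is one of the $N^d$ closed grid cubes of side $1/N$.

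In time slot $t$ the scene is displaced by $\gamma_t\in\mathbb T$ and has gain $z_t$. We observe

$$y^i=\sum_{t=1}^T b^i_t\,z_t\,x(\cdot-\gamma_t)+h^i,\qquad i=1,\dots,m.\tag{1}$$

The mask entries $b^i_t$ are known independent random signs, and the noise $h^i$ has frequencies in $\Omega_N$. Shutters with values in $\{0,1\}$ reduce to this case with one extra open exposure [3]. The unknowns are $x$, $z$ and $\gamma$. We assume

$$\kappa^{-1}\le z_t\le\kappa,\qquad \textstyle\sum_tz_t^2=T,$$

with $\kappa$ known. Constant illumination is $z\equiv1$. The observations of [1] correspond to $d=1$, $T=n$ and the known path $\gamma_t=t/n$.

Let $A$ be the $m\times T$ matrix with entries $b_t^i/\sqrt m$ and columns $A_t$. For gains $\zeta$ and positions $g$, define

$$u_\xi(\zeta,g)=T^{-1/2}\big(\zeta_t\,e(-\xi\cdot g_t)\big)_{t\le T}.$$

For a set of slots $S$ we write $u(S,g)=u(1_S,g)$. With $u=u(z,\gamma)$, the model becomes

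$$\hat y(\xi)=\sqrt{mT}\,\hat x(\xi)\,Au_\xi+\hat h(\xi)\in\mathbb C^m.\tag{2}$$

We measure noise relative to the signal at each frequency:

$$\nu(\xi)=1\wedge\frac{\|\hat h(\xi)\|}{\sqrt{mT}\,|\hat x(\xi)|},\qquad \eta_K^2=\operatorname{avg}_K\nu^2,\qquad\eta_*=\max_{2\le K\le N}\eta_K.$$

Here $\wedge$ denotes the minimum, and a ratio with denominator zero counts as $1$.

The data do not change if $(x,\gamma)$ is replaced by $(x^a,\gamma+a)$, where $x^a=x(\cdot+a)$. We put $u^a=u(z,\gamma+a)$ and measure errors up to this shift:

$$P(\tilde\gamma;a)^2=\frac1T\sum_t\big(1\wedge N|\tilde\gamma_t-\gamma_t-a|\big)^2,\qquad 
Q(\tilde x;a)^2=\operatorname{avg}_N\Big(1\wedge\frac{|\hat{\tilde x}-\hat x^a|}{|\hat x|}\Big)^2.$$

Thus $P$ is a truncated path error in pixels, and $Q$ is a truncated relative spectral error.

For families of vectors indexed by $\xi$, we use the inner products

$$\langle f,f'\rangle_K=\operatorname{avg}_K f_\xi^*f'_\xi,\qquad \langle f,f'\rangle_{w_K}=\sum_\xi w_K(\xi)f_\xi^*f'_\xi,$$

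where $w_K(\xi)\propto\prod_l(1-|\xi_l|/K)_+^2$ has total mass one. We abbreviate $w=w_N$. The constants $C,c$, and those implied by $O$ and $\asymp$, depend only on $d$ and $\kappa$. The constants $C_\epsilon,c_\epsilon$ may also depend on $\epsilon$.

## 3. Coarse-to-Fine Blind Deconvolution

By (2), the line $\ell_\xi=\mathbb C\hat y(\xi)$ contains $Au_\xi$ up to noise, whatever the scene. (If $\hat y(\xi)=0$, take any line.) Since $\|Au_\xi\|\approx1$, the main missing quantity is one phase per frequency. A rough path determines these phases at low frequencies, and they in turn determine a finer path.

**First stage.** The parameters are $\rho\ge1$ and a small $\epsilon>0$. The scale $K$ starts at $K_0=\max\{2,\lfloor\epsilon N/T\rfloor\}$ and advances to $K^+=\min\{2K,N\}$. At scale $K$ put $r=N/K$ and $M=\rho r$.

Split time into consecutive *windows* of length $\lceil\epsilon r\rceil$, the last possibly shorter. The *sites* are the points of the grid in $\mathbb T$ with spacing $1/\lceil K/\epsilon\rceil$. A *track* is a sequence $g$ of $T$ sites that is constant on windows and satisfies $|g_{t+1}-g_t|\le2/K$. A site is *crowded* for $g$ if $g$ spends more than $\epsilon^{-6}M$ slots there. A *partial track* $(S,g)$ is a track together with a union $S$ of windows on which it avoids crowded sites.

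Given unit vectors $V_\xi$ for $\xi\in\Omega_K$, a round has two steps.

1. *Tracking.* Let $\Psi(p)=\operatorname{avg}_KV_\xi\,e(\xi\cdot p)$. Call a site $p$ *open* if $\|\Psi(p)\|^2\le\epsilon^{-2}M/T$. Find a track maximizing
$$\operatorname{sc}(g)=T^{-1/2}\sum_{t:\ g_t\text{ open}}\operatorname{Re}A_t^{\mathsf T}\Psi(g_t).\tag{3}$$
Let $S$ be the set of slots that it spends at open, uncrowded sites.
2. *Alignment.* For $\xi\in\Omega_{K^+}$, let the new $V_\xi$ be a unit vector in $\ell_\xi$ nearest to $Au_\xi(S,g)$.

The first round needs no input. If $K_0>2$, replace its tracking step by $S=\{1,\dots,T\}$ and $g\equiv0$. If $K_0=2$, maximize (3) over $V$ as well, with each of the $3^d$ vectors $V_\xi$ ranging over an $\epsilon^2$-net of the unit circle of $\ell_\xi$. After the round at $K=N$, return $\tilde\gamma=g$ and $\hat{\tilde x}(\xi)=V_\xi^*\hat y(\xi)/\sqrt{mT}$.

Maximizing (3) is a longest path problem in a layered graph, so dynamic programming solves it exactly. For fixed $d$ and $\epsilon$, the stage takes time polynomial in $n,T,m$.

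**Second stage.** Let $\mathcal M$ consist of the pairs $(\zeta,g)$ with $\zeta\in[\kappa^{-1},\kappa]^T$ for which each slot $t$ can be assigned to a pixel containing $g_t$, with at most $\rho$ slots per pixel. Fix a tolerance $\tau$. Start from $f=0$ and the last $V$ of the first stage. Repeat the following $\lceil\log_2(1/\tau)\rceil+1$ times.

1. Solve, to within $\tau^2$ of the optimal value,
$$\underset{(\zeta,g)\in\mathcal M}{\text{minimize}}\ \ \|u(\zeta,g)-f-A^{\mathsf T}(V-Af)\|_w^2.\tag{4}$$
Rescale $\zeta$ to norm $\sqrt T$ and set $f=u(\zeta,g)$.
2. Let $V_\xi$ be the point of $\{v\in\ell_\xi:\|v\|\le2\}$ nearest to $Af_\xi$.

Return $\tilde z=\zeta$, $\tilde\gamma=g$ and

$$\hat{\tilde x}(\xi)=\frac{(Af_\xi)^*\hat y(\xi)}{\sqrt{mT}\max\{\|Af_\xi\|^2,1/16\}}.\tag{5}$$

The objective in (4) is a sum over slots. For each slot and pixel, a grid search in $d+1$ variables finds the best cost to within $\tau^2/T$. What remains is a transportation problem with integer capacities, whose linear program has an integral optimum. For fixed $d$ and $\kappa$, this stage takes time polynomial in $n,T,m,1/\tau$.

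### 3.1. Which Motions Can Be Undone?

Suppose the camera lingers at one place for many more than $m$ slots. These slots contribute only $m$ numbers to the kernels, and some of them can be moved so as to imitate a change in the scene. We therefore limit the time spent in any one place.

**Definition.** Let $\Gamma(\rho)$ be the set of paths such that $|\gamma_{t+1}-\gamma_t|\le1/N$ for all $t$, and

$$\#\{t:|\gamma_t-p|\le r/N\}\le\rho r\qquad\text{for all }p\in\mathbb T,\ r\ge1.$$

The first condition says that the shutter switches at least once per pixel of motion. The least admissible $\rho$ always lies between $T/N$ and $T$. It does not grow with $T$ if the path keeps moving and seldom turns back.

**Lemma 3.1.** *Let $\gamma$ have steps of size at most $1/N$, and let $0<s\le1$. Suppose time splits into $k$ intervals, on each of which some coordinate of $\gamma$ is monotone, has steps at least $s/N$, and travels at most one period. Then $\gamma\in\Gamma(4k/s)$.*

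*Proof.* On one interval, that coordinate crosses an arc of length $2r/N$ in at most two pieces. It therefore spends at most $2r/s+2\le4r/s$ slots there. ∎

In particular, the path implicit in [1] belongs to $\Gamma(8)$.

### 3.2. Main Results

**Theorem 3.2.** *Fix $z$ and $0<\epsilon\le c$. If*
$$m\ge C_\epsilon\,\rho,$$
*then the following holds with probability at least $1-e^{-c_\epsilon m/\rho}$. For every $\gamma\in\Gamma(\rho)$, and every scene and noise with $\eta_*\le\epsilon^4$, the output of the first stage satisfies, for some $a\in\mathbb T$,*
$$P(\tilde\gamma;a)+Q(\tilde x;a)\le C\epsilon .$$

The noise may depend on the masks. The hypothesis only asks for a constant signal-to-noise ratio at most of the frequencies in each box $\Omega_K$. At the same noise level, a sharp exposure of a single slot would have about $T$ times less signal power.

**Theorem 3.3.** *Fix $z$, $\gamma\in\Gamma(\rho)$ and $\beta\ge1$. Run the first stage with a small enough constant $\epsilon=\epsilon(d,\kappa)$. If*
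$$m\ge C\beta\rho\log(nT),$$
*then the following holds with probability at least $1-C(nT)^{-\beta}$. For every scene and noise with $\eta_*\le c$, and every $0<\tau\le c$, the output of the second stage satisfies, for some $a\in\mathbb T$,*
$$P(\tilde\gamma;a)+Q(\tilde x;a)+\frac{\|\tilde z-z\|}{\sqrt T}\le C(\eta_N+\tau),$$
$$\|\tilde x-x^a\|_2\le C\sqrt\mu\,(\eta_N+\tau)\|x\|_2+\frac{4\|h\|_2}{\sqrt{mT}} .$$
*Here $\mu=n\|\hat x\|_\infty^2/\|x\|_2^2$ and $\|h\|_2^2=\sum_i\|h^i\|_2^2$.*

If there is no noise and $\hat x$ has no zeros in $\Omega_N$, letting $\tau\to0$ recovers $x$, $z$ and $\gamma$ exactly, up to the shift.

**Theorem 3.4.** *Let $z\equiv1$.*

*(a) Let $\rho\ge6$, $k=\lfloor\rho/6\rfloor$ and $k\le T\le2kN$. For any $m$ masks with entries in $[-1,1]$ and any estimator, there is an instance with $\gamma\in\Gamma(\rho)$ and $\eta_*\le8\sqrt{m/\rho}$ on which $\min_aQ(\tilde x;a)>1/14$.*

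*(b) Let $4\le T\le3N$ and $m\le\log_2T-1$. With random sign masks and no noise, every estimator fails to recover some fixed $\gamma\in\Gamma(7)$ up to shift with probability at least $0.3$.*

By (a), accuracy $1/14$ at any constant noise level requires order $\rho$ masks. So Theorem 3.2 has the optimal order over the whole range of $\rho$, up to constants at its ends. By (b), Theorem 3.3 has the optimal order for random sign masks when $\rho\ge7$ is a constant and $T\le3N$ is at least a fixed power of $N$.

## 4. Proofs

### 4.1. Preliminaries

Put $E=A^{\mathsf T}A-I$. We use four published inequalities.

- **(T1)** [14] A convex $L$-Lipschitz function $X$ of independent signs satisfies $\mathbb P(|X-\mathbb EX|\ge s)\le Ce^{-cs^2/L^2}$.
- **(T2)** ([15], applied to the $\ell_1$ ball.) Let $\Lambda\ge\log(2T)$. With probability at least $1-Ce^{-\Lambda}$, every $s\in\mathbb R^T$ satisfies $\big|\|As\|-\|s\|\big|\le C\sqrt{\Lambda/m}\,\|s\|_1$.
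- **(T3)** ([16, Theorem 8.11].) Let $X$ be a seminorm on matrices, let $p\ge1$, and let $A'$ be an independent copy of $A$. Since $E$ has zero diagonal, $\|X(E)\|_{L^p}\le4\|X(A'^{\mathsf T}A)\|_{L^p}$.
- **(T4)** [17] For fixed $d_1\times d_2$ matrices $X_j$ and independent signs $b_j$, we have $\mathbb P(\|\sum b_jX_j\|\ge s)\le(d_1+d_2)e^{-s^2/2v}$, where $v=\max\{\|\sum X_jX_j^*\|,\|\sum X_j^*X_j\|\}$.

We also need some Fourier estimates. Let $\varphi_K(p)=\operatorname{avg}_Ke(\xi\cdot p)$. For $K\ge2$,

$$1-\varphi_K(p)\ \asymp\ 1-\sum_\xi w_K(\xi)e(\xi\cdot p)\ \asymp\ (1\wedge K|p|)^2.\tag{6}$$

The upper bounds follow from $1-\cos s\le2\wedge s^2$. For the lower bounds, note that $\varphi_K$ is a product of factors $\sin(\pi Js)/(J\sin\pi s)$ with $J=2K-1$. Each factor has modulus at most $1/2$ when $|s|\ge1/J$, and lies in $[0,1-cJ^2s^2]$ otherwise. The weighted case follows because $w_K\ge cK^{-d}$ on $\Omega_{\lfloor K/2\rfloor+1}$.

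Let $\mathcal C_K\subset\mathbb T$ be the grid with spacing $1/(2K)$. The map

$$\check f(t,p)=(2K)^{-d/2}\sum_\xi\sqrt{w_K(\xi)}\,f_\xi(t)\,e(\xi\cdot p),\qquad p\in\mathcal C_K,$$

is an isometry from $\|\cdot\|_{w_K}$ to the Frobenius norm. It sends $u(\zeta,g)$ to the real matrix $T^{-1/2}\zeta_tk(p-g_t)$, where $k$ is a product of Fejér kernels times a factor of order $K^{-d}$. The Fejér kernel is $K^{-1}|\sum_{0\le j<K}e(js)|^2$. Summation by parts therefore gives, for derivatives of order $j\le2$,

$$|\partial^jk(p)|\le CK^j\omega(p),\qquad\omega(p)=\prod_l(1+K|p_l|)^{-2}.\tag{7}$$

The function $\omega$ changes by a bounded factor when $p$ moves by at most $2/K$. If every ball of radius $1/K$ contains at most $M'$ of the points $g_t$, then

$$\sum_{p\in\mathcal C_K}\omega(p-g_t)\le C,\qquad\sum_t\omega(p-g_t)\le CM'.\tag{8}$$

By Schur's test, the matrix $(k(p-g_t))$ has squared norm at most $CM'$. Apply this at scale $2K$ and use $w_{2K}\ge cK^{-d}$ on $\Omega_K$. We obtain the large sieve inequality

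$$\operatorname{avg}_K\Big|\sum_ts_te(\xi\cdot g_t)\Big|^2\le CM'\|s\|^2.\tag{9}$$

The next lemma is the reason the iterations contract. To first order, the errors in a path only shift the scene.

**Lemma 4.1.** *Let $\theta$ be a random point of $\mathbb T$ with $\mathbb E(1\wedge K|\theta|)^2\le D^2$. There is $\bar\theta$ with $K|\bar\theta|\le D$ such that $|\mathbb Ee(-\xi\cdot\theta)-e(-\xi\cdot\bar\theta)|\le CD^2$ for all $\xi\in\Omega_{2K}$.*

*Proof.* Let $\theta'\in\mathbb R^d$ be a shortest representative of $\theta$ if $K|\theta|\le1$, and $0$ otherwise. Replacing $\theta$ by $\theta'$ changes the expectation by at most $2D^2$. Take $\bar\theta=\mathbb E\theta'$ and expand around it. The linear term has mean zero, and the remainder has mean at most $CK^2\mathbb E\|\theta'\|^2\le CD^2$. ∎

### 4.2. Proof of Theorem 3.2

With a bounded number of masks, some frequencies are poorly conditioned. We therefore control $E$ on average over the frequencies.

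**Lemma 4.2.** *Let $F$ be a fixed complex matrix with columns $F_\xi\in\mathbb C^T$, with $\|F\|_{\rm F}\le2$ and $\|F\|\le\sigma$. If $0<\delta<1$ and $m\ge C\delta^{-2}$, then*
$$\mathbb P\Big(\sum_\xi|F_\xi^*EF_\xi|>\delta\Big)\le Ce^{-c\delta^2m/\sigma^2}.$$

*Proof.* Put $X=\|AF\|_{\rm F}$ and $Y=\big(\sum_\xi(\|AF_\xi\|-\|F_\xi\|)_+^2\big)^{1/2}$. Both are convex functions of the mask entries, with Lipschitz constant $\|F\|/\sqrt m$.

Since $\mathbb EX^2=\|F\|_{\rm F}^2$, the variance bound from (T1) gives $\mathbb E(X-\|F\|_{\rm F})^2\le C\|F\|^2/m$. The same bound for each column gives $\mathbb EY^2\le C/m$. By (T1), outside an event of the stated probability, both $Y$ and $|X-\|F\|_{\rm F}|$ are at most $\delta/15$.

Let $\alpha_\xi=F_\xi^*EF_\xi=\|AF_\xi\|^2-\|F_\xi\|^2$. Then $|\sum\alpha_\xi|\le\delta/3$. By Cauchy–Schwarz, $\sum(\alpha_\xi)_+\le Y(X+\|F\|_{\rm F})\le\delta/3$. Now use $|\alpha|=2\alpha_+-\alpha$. ∎

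**Lemma 4.3.** *Fix a scale $K$ of the first stage and let $m\ge C_\epsilon\rho$. With probability at least $1-C_\epsilon e^{-c_\epsilon mT/M}$, both of the following hold.*

*(i) We have $\operatorname{avg}_{2K}|f_\xi^*Ef'_\xi|\le\epsilon^8$ whenever each of $f,f'$ is either $u(z,\gamma)$ with $\gamma\in\Gamma(\rho)$, or $u(S,g)$ for a partial track.*

*(ii) Every track satisfies $\sum_{p\text{ crowded}}\big\|\sum_{t:g_t=p}A_t\big\|\le2\epsilon^3T/\sqrt M$.*

*Proof.* The choice of $K_0$ gives $T/r\ge\epsilon/2$, so there are at most $C_\epsilon T/r$ windows. Both statements are invariant under translating a path, and under translating a track by a site. We may therefore assume that all paths and tracks start at $0$. A track has at most $C_\epsilon$ choices at each new window. Hence the number of partial tracks is at most $\exp(C_\epsilon T/r)=\exp(C_\epsilon\rho T/M)$.

For (ii), fix a track and let $T_p$ be the number of slots it spends at $p$. The sum in (ii) has mean at most
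$$\sum_{p\text{ crowded}}\sqrt{T_p}\le\epsilon^3T/\sqrt M.$$
It is convex in the mask entries. Different sites involve disjoint sets of columns, so Cauchy–Schwarz shows that it is $\sqrt{T/m}$-Lipschitz. By (T1), the bound fails with probability at most $C\exp(-c\epsilon^6mT/M)$. A union bound proves (ii).

For (i), let $[f]$ be the matrix with columns $f_\xi/\sqrt{|\Omega_{2K}|}$, $\xi\in\Omega_{2K}$. Each $f$ in the statement has $\|[f]\|_{\rm F}\le1$. It has at most $C_\epsilon M$ active slots in any ball of radius $1/K$, so $\|[f]\|^2\le C_\epsilon M/T$ by (9). Lemma 4.2 and polarization give, for a fixed pair,

$$\mathbb P\big(\operatorname{avg}_{2K}|f_\xi^*Ef_\xi'|>\epsilon^8/2\big)\le Ce^{-c_\epsilon mT/M}.\tag{10}$$

We reduce $\Gamma(\rho)$ to a finite set by chaining. Lift its paths to $\mathbb R^d$ with steps at most $1/N$. The $1$-Lipschitz functions on $[0,T]$ that vanish at $0$ have metric entropy at most $CT/s$ at uniform accuracy $s$ [18]. So the lifted paths contain a uniform $2^{-j}/K$-net $\mathcal N_j$ with $\log|\mathcal N_j|\le C2^j\rho T/M$.

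Take $\gamma'\in\mathcal N_j$ and $\gamma''\in\mathcal N_{j+1}$ at distance at most $2^{1-j}/K$. Let $\Delta=u(z,\gamma'')-u(z,\gamma')$ and $\gamma^s=(1-s)\gamma'+s\gamma''$. Then
$$\Delta_\xi(t)=-2\pi\mathrm i\,\xi\cdot(\gamma''_t-\gamma'_t)\int_0^1u_\xi(z,\gamma^s)(t)\,ds.$$
Each $\gamma^s$ has at most $3M$ slots in any ball of radius $1/K$. Thus $\|[\Delta]\|_{\rm F}\le C2^{-j}$, and $\|[\Delta]\|\le C2^{-j}\sqrt{M/T}$ by (9). By (T1),
$$\|A\Delta\|_{2K}\le C2^{-j/2}$$
except with probability $C\exp(-c2^jmT/M)$. Since $m\ge C_\epsilon\rho$, we can take a union bound over all such pairs and all $j\ge0$.

Summing over $j\ge j_0$, we can write every $u(z,\gamma)$ as $u(z,\gamma^0)+R$ with $\gamma^0\in\mathcal N_{j_0}$ and $\|R\|_{2K}+\|AR\|_{2K}\le C2^{-j_0/2}$. Apply (10) to all pairs drawn from $\mathcal N_{j_0}$ and the partial tracks. In particular, $\|Af\|_{2K}\le2$ for all of these. By Cauchy–Schwarz, the remainders add at most $C2^{-j_0/2}$ to the average in (i). Choose $j_0=j_0(\epsilon)$ to make this at most $\epsilon^8/2$. ∎

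The quantity $T/M$ is at least $\epsilon/(2\rho)$ at $K_0$, and it doubles at each step except possibly the last. So Lemma 4.3 holds at all scales with probability at least $1-e^{-c_\epsilon m/\rho}$. We work on this event. The rest of the argument is deterministic, and its constants do not depend on $\epsilon$.

When $\nu(\xi)<1$, the line $\ell_\xi$ contains a point within $\nu(\xi)$ of $Au_\xi$. Normalizing it gives a unit vector $v_\xi\in\ell_\xi$ with
$$\|v_\xi-Au_\xi\|\le2\nu(\xi)+\big|1-\|Au_\xi\|\big|.$$
If that point is zero, or if $\nu(\xi)=1$, any unit vector of $\ell_\xi$ satisfies this bound. Since $(1-\|Au_\xi\|)^2\le|u_\xi^*Eu_\xi|$, we get

$$\|v-Au\|_K+\|v-Au\|_{K^+}\le C\epsilon^4.\tag{11}$$

Put $\bar z=T^{-1}\sum_tz_t\in[\kappa^{-1},1]$, and define
$$D(S,g;a)^2=\frac1T\Big(T-|S|+\sum_{t\in S}(1\wedge K|g_t-\gamma_t-a|)^2\Big).$$
We have $\langle u^a,u(S,g)\rangle_K=T^{-1}\sum_{t\in S}z_t\varphi_K(g_t-\gamma_t-a)$. Hence (6) gives

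$$\bar z-\langle u^a,u(S,g)\rangle_K\ \asymp\ D(S,g;a)^2\ \asymp\ \|u(S,g)-u(1,\gamma+a)\|_K^2.\tag{12}$$

**Lemma 4.4.** *(a) If $\|V-Au^a\|_K\le\epsilon$, tracking returns $(S,g)$ with $D(S,g;a)\le C\epsilon$.*

*(b) The first round produces $(S,g)$ with $D(S,g;a)\le C\epsilon$ for some $a$.*

*(c) If a partial track has $D(S,g;a)=D$, alignment returns $V$ with $\|V-Au^{a'}\|_{K^+}\le C(D^2+\epsilon^2)$, for some $a'$ with $K|a'-a|\le CD$.*

*Proof.* We begin with two facts that hold for any unit vectors $V_\xi$ and any $a$. First, the tracking output $f=u(S,g)$ omits from the score only the open crowded sites. By Lemma 4.3(ii),

$$\operatorname{sc}(g)\le\operatorname{Re}\langle V,Af\rangle_K+T^{-1/2}\cdot\epsilon^{-1}\sqrt{M/T}\cdot2\epsilon^3T/\sqrt M=\operatorname{Re}\langle V,Af\rangle_K+2\epsilon^2.\tag{13}$$

Second, there is a good competitor. On each window, let $g^\circ$ be the site nearest to the value of $\gamma+a$ at the first slot. Then $|g_t^\circ-\gamma_t-a|\le2\epsilon/K$, and the jumps of $g^\circ$ are at most $(1+2\epsilon)/K$. So $g^\circ$ is a track. It has at most $2M$ slots in any ball of radius $1/K$, and hence no crowded sites.

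The adjoint form of (9) gives $\sum_t\|\Psi(g_t^\circ)\|^2\le CM$. Therefore the set $S^\circ$ of slots at open sites misses at most $C\epsilon^2T$ slots. With $f^\circ=u(S^\circ,g^\circ)$,

$$D(S^\circ,g^\circ;a)\le C\epsilon,\qquad\operatorname{sc}(g^\circ)=\operatorname{Re}\langle V,Af^\circ\rangle_K.\tag{14}$$

(a) Write $D=D(S,g;a)$. Optimality of $g$, with (13) and (14), gives $\operatorname{Re}\langle V,A(f^\circ-f)\rangle_K\le2\epsilon^2$. By Lemma 4.3(i) and (12),
$$\|A(f^\circ-f)\|_K\le\|f^\circ-f\|_K+C\epsilon^4\le C(D+\epsilon).$$
Replace $V$ by $Au^a$ and use Lemma 4.3(i) again to get
$$\langle u^a,f^\circ-f\rangle_K\le C\epsilon^2+C\epsilon D.$$
By (12) and (14), the left side is at least $cD^2-C\epsilon^2$. Hence $D\le C\epsilon$.

(b) If $K_0>2$, then $T\le\epsilon r$. The constant track is uncrowded and has $D\le\epsilon$ at $a=-\gamma_1$.

Now let $K_0=2$. One candidate $V$ is within $\epsilon^2$ of $v$. For this candidate and $a=0$, equations (11), (12), (14) and Lemma 4.3(i) give $\operatorname{sc}(g^\circ)\ge\bar z-C\epsilon^2$. The winning $V_\xi$ is a unimodular multiple of $v_\xi$. So by (11), (13) and Lemma 4.3(i), the winning score is at most $\operatorname{avg}_K|u_\xi^*f_\xi|+C\epsilon^2$. Consequently
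$$\bar z^2-C\epsilon^2\le\operatorname{avg}_K|u_\xi^*f_\xi|^2=\frac1T\sum_{s\in S}z_s\,\langle u^{g_s-\gamma_s},f\rangle_K.$$
The weights on the right sum to at most $\bar z$. Some shift $a=g_s-\gamma_s$ therefore has $\langle u^a,f\rangle_K\ge\bar z-C\epsilon^2$. Apply (12).

(c) Let $f=u(S,g)$. Apply Lemma 4.1 to $\theta=g_t-\gamma_t-a$, with $t$ drawn proportionally to $z_t$, and set $a'=a+\bar\theta$. The slots outside $S$ contribute $O(D^2)$, so
$$u_\xi^*f_\xi=\bar z\,e(-\xi\cdot a')+O(D^2)\qquad(\xi\in\Omega_{2K}).$$
Put
$$X_\xi=|v_\xi^*Af_\xi-u_\xi^*f_\xi|\le|u_\xi^*Ef_\xi|+\|v_\xi-Au_\xi\|\,\|Af_\xi\|.$$
By (11) and Lemma 4.3(i), $\operatorname{avg}_{K^+}X_\xi\le C\epsilon^4$.

Alignment gives $V_\xi=\operatorname{sgn}(v_\xi^*Af_\xi)\,v_\xi$. Using $|\operatorname{sgn}\alpha-\operatorname{sgn}\alpha'|\le2\wedge(2|\alpha-\alpha'|/|\alpha'|)$, we obtain
$$\|V_\xi-Au^{a'}_\xi\|\le CD^2+C(1\wedge X_\xi)+\|v_\xi-Au_\xi\|.$$
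Square and average, using $(1\wedge X_\xi)^2\le X_\xi$ and (11). ∎

For small $\epsilon$, part (c) turns the bound $D\le C\epsilon$ into $\|V-Au^{a'}\|_{K^+}\le C'\epsilon^2\le\epsilon$. This is the hypothesis of (a) at the next scale. By induction from (b), the last round ends with

$$D(S,g;a)\le C\epsilon,\qquad\|V-Au^a\|_N\le\epsilon\tag{15}$$

for a common shift $a$. The first bound controls $P$. By (2),
$$|\hat{\tilde x}(\xi)-\hat x^a(\xi)|\le\|V_\xi-Au_\xi^a\|\,|\hat x(\xi)|+\|\hat h(\xi)\|/\sqrt{mT},$$
so $Q\le\epsilon+\eta_N$. This proves Theorem 3.2. ∎

### 4.3. Proof of Theorem 3.3

We now need estimates proportional to the current error. Call $\Delta=u(\zeta,g)-u^a$ a *residual* if $\zeta\in[\kappa^{-2},\kappa^2]^T$ and $g$ has at most $4^d\rho$ slots in every ball of radius $1/N$. This covers all pairs in $\mathcal M$, before and after rescaling. Put
$$\theta_t=g_t-\gamma_t-a,\qquad\lambda_t=|\zeta_t-z_t|+(1\wedge N|\theta_t|).$$
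Expanding the square and using (6) gives

$$\|\Delta\|_{w_K}^2\asymp\frac1T\sum_t\lambda_t^2\qquad(K=N,\,2N).\tag{16}$$

**Lemma 4.5.** *Let $0<\delta<1/2$, $\Lambda=\beta\log(nT)$ and $m\ge C\delta^{-2}\rho\Lambda$. With probability at least $1-Ce^{-\Lambda}$, the following hold for all residuals $\Delta,\Delta'$.*

*(a) $1/2\le\|Au_\xi\|\le3/2$ for all $\xi\in\Omega_N$.*

*(b) $|\langle\Delta,E\Delta'\rangle_{w_K}|\le\delta\|\Delta\|_{w_K}\|\Delta'\|_{w_K}$ for $K=N,2N$. The same holds with $\Delta'=u^a$ for any $a$.*

*(c) $\sum_\xi w(\xi)|u_\xi^*E\Delta_\xi|^2\le\delta^2\|\Delta\|_w^2$.*

*Proof.* Part (a) follows from (T1) and a union bound.

(b) Put $\omega_{tp}=\omega(p-g_t)+\omega(p-\gamma_t-a)$. By (7), $|\check\Delta(t,p)|\le CT^{-1/2}\lambda_t\omega_{tp}$. Cauchy–Schwarz, (8) and (16) give
$$\sum_p\|\check\Delta(\cdot,p)\|_1^2\le\frac CT\sum_p\Big(\sum_t\lambda_t^2\omega_{tp}\Big)\Big(\sum_t\omega_{tp}\Big)\le C\rho\,\|\Delta\|_{w_K}^2.$$
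The same calculation applies to $u^a$, with $\lambda_t=1$. Normalize $\check\Delta$ and $\check\Delta'$ in Frobenius norm, and let $F$ be their sum or difference. Applying (T2) to each column of $F$ gives
$$\big|\|AF\|_{\rm F}-\|F\|_{\rm F}\big|\le C\sqrt{\rho\Lambda/m}.$$
Polarization proves (b).

(c) Multiplying $\Delta_\xi$ by $e(\xi\cdot a)$, we may assume $a=0$. Work at scale $K=N$. For a $T\times\mathcal C_N$ matrix $H$, put
$$\hat H_\xi=(2N)^{-d/2}\sum_pH(\cdot,p)\,e(-\xi\cdot p),\qquad Z(H)^2=\sum_{\xi\in\Omega_N}|u_\xi^*E\hat H_\xi|^2.$$
The left side of (c) is $Z(\check\Delta)^2$. The map $H\mapsto\hat H$ increases neither the operator norm nor the Frobenius norm.

We first bound $Z$ on two classes of matrices. A *matching* is a matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. Write $|H|$ for its number of nonzero entries. Also let
$$G_0=\big(k(p-\gamma_t)\big)_{t,p},\qquad G_l=N^{-1}\big(\partial_lk(p-\gamma_t)\big)_{t,p}\quad(1\le l\le d).$$
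By (7), (8) and Schur's test, $\|G_l\|^2\le C\rho$. We claim that, with probability at least $1-Ce^{-\Lambda}$,

$$X_1:=\max_{H\ne0\text{ matching}}\frac{Z(H)}{\sqrt{|H|}}\le C\sqrt{\frac\Lambda m},\qquad 
X_2:=\max_l\sup_{\|s\|\le1}Z(\operatorname{diag}(s)G_l)\le C\sqrt{\frac{\rho\Lambda}m}.\tag{17}$$

Both quantities are seminorms of $E$. By (T3) and Markov's inequality, it suffices to bound their $L^\Lambda$ norms with $E$ replaced by $A'^{\mathsf T}A$. Put $\psi_\xi=A'u_\xi$ and $\Theta=\max_{\xi\in\Omega_N}\|\psi_\xi\|$. By (T1), $\|\Theta\|_{L^\Lambda}\le C$. Condition on $A'$, so that $Z(H)^2=\sum_\xi|\psi_\xi^*A\hat H_\xi|^2$.

For a matching with $j$ entries, $Z(H)$ has mean at most $\Theta\sqrt{j/m}$. It is convex and $\Theta/\sqrt m$-Lipschitz in the mask entries, since $\|H\|=1$. Hence
$$\mathbb P\big(X_1>\Theta(1+s)/\sqrt m\ \big|\ A'\big)\le C\sum_{j\ge1}(2T|\mathcal C_N|)^je^{-cs^2j}.$$
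The conditional $L^\Lambda$ norm of $X_1$ is therefore at most $C\Theta\sqrt{\Lambda/m}$.

For $X_2$, fix $G=G_l$. Let $q_t=(\hat G_\xi(t))_\xi$ and $W_i=\operatorname{diag}\big((\overline{\psi_\xi(i)})_\xi\big)$, and let $\mathbf e_t$ be the standard basis vectors. The supremum over $s$ is at most the operator norm of
$$m^{-1/2}\sum_{i,t}b_t^i\,W_iq_t\mathbf e_t^{\mathsf T}.$$
We have $\sum_tq_tq_t^*\preceq\|G\|^2I$ and $\sum_iW_iW_i^*\preceq\Theta^2I$. So both
$$\sum_{i,t}W_iq_tq_t^*W_i^*\qquad\text{and}\qquad\sum_{i,t}\|W_iq_t\|^2\mathbf e_t\mathbf e_t^{\mathsf T}$$
have norm at most $C\rho\Theta^2$. By (T4), the conditional $L^\Lambda$ norm of $X_2$ is at most $C\Theta\sqrt{\rho\Lambda/m}$. This proves (17).

Now decompose a residual. In each row with $N|\theta_t|\le1$, expand $\zeta_tk(p-\gamma_t-\theta_t)$ to first order around $(\zeta_t,\theta_t)=(z_t,0)$. Put the other rows entirely into the remainder. By (7),
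$$\sqrt T\,\check\Delta=\sum_{l=0}^d\operatorname{diag}(s^l)G_l+R,\qquad|s_t^l|\le C\lambda_t,\qquad|R(t,p)|\le C\lambda_t^2\omega_{tp}.$$
By (8), the absolute row and column sums of $R$ are at most $C_1\rho$, and its total absolute sum is at most $C\|\lambda\|^2$.

By the Birkhoff–von Neumann theorem for substochastic matrices, $R/(C_1\rho)$ is a convex combination of matchings that carry the signs of $R$. Their average size is at most $C\|\lambda\|^2/\rho$. The triangle and Jensen inequalities give $Z(R)\le C\sqrt\rho\,X_1\|\lambda\|$. Thus
$$Z(\check\Delta)\le C(X_2+\sqrt\rho\,X_1)\|\lambda\|/\sqrt T,$$
and (16) and (17) prove (c). ∎

We work on the events of Lemma 4.5 and Theorem 3.2, with a small constant $\delta$ chosen below.

*Step 1 of an iteration.* Fix any $a$ and let $\Delta=f-u^a$. This is a residual, or it is $-u^a$ in the first iteration. The point being projected in (4) equals
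$$u^a-E\Delta+A^{\mathsf T}(V-Au^a).$$
Let $\Delta^+$ be the new residual before rescaling. Since $(z,\gamma+a)\in\mathcal M$, comparing objective values gives
$$\|\Delta^+\|_w^2\le2\operatorname{Re}\big\langle\Delta^+,-E\Delta+A^{\mathsf T}(V-Au^a)\big\rangle_w+\tau^2.$$
Apply Lemma 4.5(b), which also gives $\|A\Delta^+\|_w\le2\|\Delta^+\|_w$. Rescaling at most doubles the distance to the unit vector $u^a$. So the new iterate $f^+$ satisfies

$$\|f^+-u^a\|_w\le C\big(\delta\|f-u^a\|_w+\|V-Au^a\|_w+\tau\big).\tag{18}$$

Since $w\le C/n$, (15) shows that the first iterate is within $C(\delta+\epsilon+\tau)$ of some $u^a$.

*Step 2 of an iteration.* Let $f=u(\zeta,g)$ be a rescaled iterate, and let $D=\min_a\|f-u^a\|_w$, attained at $a$. By (16),
$$\frac1T\sum_tz_t\zeta_t=1-\frac{\|\zeta-z\|^2}{2T}=1-O(D^2).$$
Apply Lemma 4.1 to $\theta_t$, with $t$ drawn proportionally to $z_t\zeta_t$. It gives $a'$ with $N|a'-a|\le CD$ such that $\Delta=f-u^{a'}$ satisfies
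$$\|\Delta\|_w\le CD,\qquad|u_\xi^*\Delta_\xi|\le CD^2\quad(\xi\in\Omega_N).$$

Let $\Pi_\xi$ and $\Pi'_\xi$ be the orthogonal projections onto $\mathbb CAu_\xi$ and $\ell_\xi$. We claim that

$$\|V_\xi-Au_\xi^{a'}\|\le\|\Pi_\xi A\Delta_\xi\|+2\delta\|A\Delta_\xi\|+4\nu(\xi)/\delta.\tag{19}$$

If $\nu(\xi)>\delta$, this holds because the left side is at most $4$. Otherwise Lemma 4.5(a) gives $\|\Pi'_\xi-\Pi_\xi\|\le2\nu(\xi)$. The vector $V_\xi$ is the projection of $\Pi_\xi'Af_\xi$ onto the ball of radius $2$, and this ball contains $Au_\xi^{a'}$. So the left side is at most
$$\|\Pi_\xi A\Delta_\xi\|+2\nu(\xi)\big(\|A\Delta_\xi\|+3/2\big),$$
which proves (19).

Moreover, $\|\Pi_\xi A\Delta_\xi\|\le2|u_\xi^*\Delta_\xi|+2|u_\xi^*E\Delta_\xi|$. Combine this with (19) and Lemma 4.5(b,c), and insert the result into (18) at the shift $a'$. The next error $D^+$ satisfies
$$D^+\le C_2\big(D^2+\delta D+\eta_N/\delta+\tau\big),$$
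where $C_2$ does not depend on $\delta$ or $\epsilon$.

Choose the constants $\delta$ and $\epsilon$ small, and then the constant $c$ of the theorem. We can arrange that the first error is at most $1/(4C_2)$, that $C_2\delta\le1/4$, and that $C_2(\eta_N/\delta+\tau)\le1/(8C_2)$. By induction, every error is at most $1/(4C_2)$ and
$$D^+\le D/2+C(\eta_N+\tau).$$
The final residual $\Delta=f-u^a$ therefore has $\|\Delta\|_w\le C(\eta_N+\tau)$. By (16), this bounds $P$ and $\|\tilde z-z\|/\sqrt T$.

It remains to analyze (5). The vector that multiplies $\hat y(\xi)/\sqrt{mT}$ there has norm at most $4$. If $\|A\Delta_\xi\|\le1/4$, then $\|Af_\xi\|\ge1/4$, and the noiseless part of the error is at most $4\|A\Delta_\xi\||\hat x(\xi)|$. In every case it is at most $7|\hat x(\xi)|$. Hence
$$|\hat{\tilde x}(\xi)-\hat x^a(\xi)|\le28\|A\Delta_\xi\|\,|\hat x(\xi)|+4\|\hat h(\xi)\|/\sqrt{mT}.$$
By Lemma 4.5(b) and (16),
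$$\|A\Delta\|_N\le C\|A\Delta\|_{w_{2N}}\le C(\eta_N+\tau).$$
The bounds on $Q$ and on $\|\tilde x-x^a\|_2$ follow. ∎

### 4.4. Proof of Theorem 3.4

All paths below move along the first axis. Write $b_t=(b_t^i)_{i\le m}$.

(a) Split time into $J=\lceil T/k\rceil$ consecutive blocks $I_j$ of length at most $k$. Then $J\le2N$ and $J\le2T/k$.

In each block we choose a subset whose mask vectors sum to about half of the total, by a rounding argument from discrepancy theory [19]. The polytope
$$\Big\{s\in[0,1]^{I_j}:\ \sum_t(s_t-\tfrac12)b_t=0\Big\}$$
is nonempty, and a vertex of it has at most $m$ fractional coordinates. Rounding these independently at random shows that there are $\sigma_t\in\{0,1\}$ with
$$\|R_j\|^2\le m^2/4,\qquad R_j=\sum_{t\in I_j}(\sigma_t-\tfrac12)b_t.$$

For $t\in I_j$, set $\gamma_t=j/(2N)$ and $\gamma'_t=(j+\sigma_t)/(2N)$. Both paths have steps at most $1/N$. A ball of radius $r/N$ meets at most $4r+2\le6r$ blocks of either path, so both lie in $\Gamma(\rho)$.

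Put $\chi=e(-\xi_1/(2N))$, and define two scenes by $\hat x(\xi)=(1+\chi)/2$ and $\hat x'(\xi)=1$. The noiseless data of $(x',\gamma')$ and $(x,\gamma)$ differ by $(\chi-1)\sum_jR_j\chi^j$. Assign the negative of this difference to $(x',\gamma')$ as noise. The two instances now have identical data.

The instance $(x,\gamma)$ has $\eta_*=0$, since $\hat x$ has no zeros in $\Omega_N$. For the other instance, Parseval's identity on $2N$ points gives
$$\eta_K^2\le\frac{\pi^2(K-1)^2}{N^2}\cdot\frac{2N}{2K-1}\cdot\frac{Jm^2}{4mT}\le\frac{\pi^2m}{2k}\le\frac{64m}\rho.$$

At least $2/5$ of the frequencies have $|\xi_1|\ge N/2$. There $|\hat x|\le1/\sqrt2$ and $|\hat x'|=1$, and shifts do not change these moduli. Since $\frac7{6\sqrt2}<\frac56$, at each such frequency any estimate has relative error at least $1/6$ for one of the two scenes. The two values of $Q^2$ therefore sum to at least $1/90$, and one value of $Q$ exceeds $1/14$.

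(b) Fix a scene and start from $\gamma_t=t/(3N)$. Independently for each $j\le\lfloor T/2\rfloor$, swap the positions at times $2j-1$ and $2j$ with probability $1/2$. All resulting paths lie in $\Gamma(7)$.

If $b_{2j-1}=b_{2j}$, toggling the $j$th swap leaves the data unchanged, and the two paths are not translates of each other. On the event that such a $j$ exists, any estimator fails with probability at least $1/2$. Since $\lfloor T/2\rfloor\ge2^m$, this event has probability at least $1-e^{-1}$. The average failure probability thus exceeds $0.3$, and so does the failure probability for some fixed path. ∎
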